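# Augmented Lagrangian Splitting with Inner Loops of Variable Length for Elliptic State Constrained Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergounioux and Kunisch proved convergence of their Gauss-Seidel augmented Lagrangian algorithm assuming a finite dimensional constraint space, a qualification condition, and inner loops of nonincreasing length. We allow any Hilbert constraint space and let the lengths vary. Suppose that the control cost $\alpha$ is positive and that the dual steps do not exceed $(18/\gamma+6/\alpha)^{-1}$, where $\gamma$ is the penalty parameter. Under the qualification condition the iterates then converge strongly for every sequence of lengths. Without it they converge for all bounded and all nondecreasing sequences. A counterexample shows that a step bound of order $\alpha$ cannot be avoided. For nonincreasing lengths, feasibility suffices on the whole original range of steps. We also give error estimates for the last iterate.

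**Key Words:** State Constraints, Augmented Lagrangian, Gauss-Seidel Splitting, Inner Iterations.

**AMS Subject Classification:** 49J20, 49M29, 90C25

## 1. Setting of the Problem

Consider a bounded open set $\Omega\subset\mathbb R^\nu$, $\nu\le3$, whose boundary $\Gamma$ is smooth, and the problem

$$\min\ J(y,u)=\tfrac12|y-z_d|_\Omega^2+\tfrac\alpha2|u-u_d|_\Gamma^2,\tag{$\mathcal P$}$$

$$e(y,u):=(Ay-f,\ y|_\Gamma-u)=0,\qquad \Lambda y\in K,\qquad u\in U.$$

The data are those of Bergounioux and Kunisch [2]:

- $f,z_d\in L^2(\Omega)$, $u_d\in L^2(\Gamma)$, and $|\cdot|_\Omega$, $|\cdot|_\Gamma$ are the $L^2$-norms.
- $Ay=-\sum\partial_i(a_{ij}\partial_jy)+a_0y$ is uniformly elliptic, with coefficients in $\mathcal C^2(\bar\Omega)$ and $\min a_0>0$.
- $W=\{y\in L^2(\Omega): Ay\in L^2(\Omega),\ y|_\Gamma\in L^2(\Gamma)\}$ carries the graph norm. The map $y\mapsto(Ay,y|_\Gamma)$ is an isomorphism of $W$ onto $Y=L^2(\Omega)\times L^2(\Gamma)$, see [2, 11].
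- $L$ is a Hilbert space and $\Lambda:W\to L$ is linear and bounded. The sets $K\subset L$ and $U\subset L^2(\Gamma)$ are closed and convex.
- Either $\alpha>0$, or $\alpha=0$ and $U$ is bounded.

We always suppose that $(\mathcal P)$ is feasible. It then has exactly one solution $(\bar y,\bar u)$, and we put $\bar J=J(\bar y,\bar u)$. Subscripts of norms and inner products are omitted when the space is clear. The following qualification condition is assumed only where stated:

$(\mathcal H)$ *Some $Y$-bounded subset of $\{(y,u)\in W\times U:\Lambda y\in K\}$ is mapped by $e$ onto a neighbourhood of $0$ in $Y$.*

Algorithm $\mathcal A^{GS}$ of [2] performs $k_n+1$ Gauss-Seidel sweeps and then updates the multipliers of the state equation. Theorem 4.3 of [2] proves its convergence when $\dim L<\infty$, $(\mathcal H)$ holds and $(k_n)$ is nonincreasing. The proof measures the distance to a Lagrange multiplier in a norm depending on $k_n$. For pointwise state constraints a multiplier in $L=L^2$ need not exist. Moreover, the monotonicity assumption forbids spending more sweeps on a later subproblem than on an earlier one.

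Our main purpose is to treat general sequences $(k_n)$, for arbitrary $L$.

- For $\alpha>0$ and dual steps satisfying the explicit bound (4.1), Theorem 4.1 gives convergence for **every** sequence $(k_n)$ under $(\mathcal H)$. Without $(\mathcal H)$ it covers a class containing all bounded and all nondecreasing sequences. The step bound is independent of $(k_n)$, $A$, $\Lambda$, $K$ and $U$.
- Theorem 5.1 shows that the restriction by $\alpha$ has the right order. With steps exceeding a fixed multiple of $\alpha$, a periodic sequence $(k_n)$ can cause divergence, even if all the other hypotheses of [2] hold.
- Theorem 4.2 keeps all the steps and sequences admitted in [2] and removes both $(\mathcal H)$ and $\dim L<\infty$.

Convergence without multipliers is known for augmented Lagrangian methods whose subproblems are solved exactly or with controlled errors [1, 12, 14]. Karl and Wachsmuth [9] handle measure-valued multipliers by increasing the penalty. Inner loops governed by accuracy requirements are studied in [3, 4]. Here the penalties are fixed and no accuracy is required.

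When $k_n\equiv0$ and the steps equal the penalty, $\mathcal A^{GS}$ is the alternating direction method. For that method, Ryu, Liu and Yin [13] study objective values without dual solutions in finite dimension. Jiao, Jin, Lu and Wang [7] prove strong convergence without multipliers for linear inverse problems with a strongly convex cost, and Jin [8] obtains rates under a source condition. Small dual steps are used by Hong and Luo [6] together with an error bound. We know of no earlier convergence result for $\mathcal A^{GS}$ with freely varying $k_n$.

Two ideas are borrowed. From [7] we take the joint use of a Bregman type distance and a monotone residual. From Zamani and Glineur [15] we take the moving reference points of Section 4.2.

## 2. Augmented Lagrangian Formulation

For $p=(q,r)\in Y$ let $L_\gamma(y,u,p)=J(y,u)+(p,e(y,u))+\frac\gamma2|e(y,u)|^2$. We write the algorithm of [2] with an explicit slack variable $z$. The projection onto $K$ is denoted by $P_K$.

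**Algorithm $\mathcal A^{GS}$**

- Step 1. Fix $\gamma,c,\rho_1,\rho_2>0$, $p_0\in Y$, $\lambda_0\in L$ and $u_{-1}\in L^2(\Gamma)$. Repeat Steps 2 and 3 for $n=0,1,\dots$
- Step 2. Take an integer $k_n\ge0$. Starting from $\lambda_n^0=\lambda_n$ and $u_n^{-1}=u_{n-1}$, compute for $j=0,\dots,k_n$
$$\begin{aligned}
y_n^j&=\operatorname{Arg\,min}\{L_\gamma(y,u_n^{j-1},p_n)+\tfrac c2\operatorname{dist}^2(\Lambda y+\lambda_n^j/c,K):y\in W\},\\
z_n^j&=P_K(\Lambda y_n^j+\lambda_n^j/c),\qquad \lambda_n^{j+1}=\lambda_n^j+c(\Lambda y_n^j-z_n^j),\\
u_n^j&=\operatorname{Arg\,min}\{L_\gamma(y_n^j,u,p_n):u\in U\}.
\end{aligned}$$
Put $y_n=y_n^{k_n}$, $u_n=u_n^{k_n}$ and $\lambda_{n+1}=\lambda_n^{k_n+1}$.
- Step 3. Put $p_{n+1}=p_n+\rho\langle e\rangle_n$, where $\rho=\operatorname{diag}(\rho_1,\rho_2)$.

Here $\langle\cdot\rangle_n$ is the arithmetic mean over the $m_n=k_n+1$ sweeps of loop $n$. Thus $\langle e\rangle_n=m_n^{-1}\sum_je(y_n^j,u_n^j)$.

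Errors will be compared with those of the penalized problem. For $t>0$ define

$$\pi(t)=\bar J-\min\{J(y,u)+\tfrac t2\operatorname{dist}^2(\Lambda y,K): e(y,u)=0,\ u\in U\},\qquad G(t)=\pi(t)+\frac1t .$$

The next result is a variant of [2, Theorem 2.1].

**Proposition 2.1.** *The minimizers $(y_t,u_t)$ exist and are bounded in $W\times L^2(\Gamma)$. The function $\pi$ is nonnegative and nonincreasing, and $\pi(t)\to0$ as $t\to\infty$.*

*Proof.* Existence follows by the direct method, and monotonicity is clear. Comparison with $(\bar y,\bar u)$ gives $\pi\ge0$, $J(y_t,u_t)\le\bar J$ and $\operatorname{dist}^2(\Lambda y_t,K)\le2\bar J/t$. Hence $u_t$ is bounded, and so is $y_t$. All weak cluster points as $t\to\infty$ are feasible, so $\liminf J(y_t,u_t)\ge\bar J$. ∎

## 3. Optimality Conditions

### 3.1. Conditions Satisfied by the Iterates

For $x=(y,u,z)\in\mathcal C:=W\times U\times K$ and $\mu=(\mu_p,\mu_\lambda)\in Y\times L$ set

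$$g(x)=(e(y,u),\Lambda y-z),\qquad \mathcal L(x,\mu)=J(y,u)+(\mu,g(x)).$$

Let $Q(y,u,z)=\frac12|y|_\Omega^2+\frac\alpha2|u|_\Gamma^2$ and $\bar x=(\bar y,\bar u,\Lambda\bar y)$.

We number all sweeps consecutively by $s=0,1,\dots$ If $s$ is sweep $j$ of loop $n$, we write

$$x^s=(y^s,u^s,z^s)=(y_n^j,u_n^j,z_n^j),\qquad p^s=p_n,\qquad\lambda^s=\lambda_n^{j+1},$$

with $u^{-1}=u_{-1}$ and $\lambda^{-1}=\lambda_0$. The residuals are

$$g^s=g(x^s)=(a^s,b^s,d^s),\qquad e^s=(a^s,b^s),\qquad h^s=u^s-u^{s-1}.$$

Note that $\lambda^s-\lambda^{s-1}=cd^s$. Finally, put

$$\zeta^s=\big(p^s+\gamma e^s+\gamma(0,h^s),\ \lambda^s\big),\qquad B^s=\bar J-\mathcal L(x^s,\zeta^s)+\gamma(h^s,\bar u-u^s).$$

**Lemma 3.1.** *For all sweeps $s,i$ and all $x\in\mathcal C$,*

$$\mathcal L(x,\zeta^s)+\gamma(h^s,u-\bar u)\ge\bar J-B^s+Q(x-x^s),\tag{3.1}$$

$$B^s\ge Q(x^s-\bar x),\tag{3.2}$$

$$B^s-B^i+Q(x^s-x^i)\le(\zeta^i-\zeta^s,g^s)+\gamma(h^s-h^i,\bar u-u^s),\tag{3.3}$$

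$$(\zeta^s-\zeta^i,g^s-g^i)+\gamma(h^s-h^i,u^s-u^i)+2Q(x^s-x^i)\le0.\tag{3.4}$$

*Proof.* The $y$-step says that $\partial_y\mathcal L(x^s,\zeta^s)=0$. The projection gives $(\lambda^s,z-z^s)\le0$ for $z\in K$. The $u$-step gives

$$(\alpha(u^s-u_d)-r_n-\gamma b^s,\ u-u^s)\ge0\qquad\text{for all }u\in U.\tag{3.5}$$

These are the first order conditions at $x^s$ for minimizing $\mathcal L(x,\zeta^s)+\gamma(h^s,u)$ over $\mathcal C$. The quadratic part of this function is $Q$, and (3.1) follows. Taking $x=\bar x$ gives (3.2). Inequality (3.1) for the sweep $i$, with $x=x^s$, gives (3.3). Adding (3.3) to the same inequality with $s$ and $i$ exchanged gives (3.4). ∎

### 3.2. Approximate Multipliers

We call $(\mu,\tau,\beta)\in(Y\times L)\times L^2(\Gamma)\times\mathbb R$ a *certificate* if

$$\mathcal L(x,\mu)+\gamma(\tau,u-\bar u)\ge\bar J-\beta\qquad\text{for all }x\in\mathcal C.$$

Certificates form a convex set, which contains every $(\zeta^s,h^s,B^s)$ by (3.1). The choice $x=\bar x$ shows that $\beta\ge0$. The choice $x=x^s$ gives

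$$B^s\le\beta+(\mu-\zeta^s,g^s)+\gamma(h^s-\tau,\bar u-u^s).\tag{3.6}$$

The next lemma adapts the arguments of [2, Section 3].

**Lemma 3.2.** *(i) For each $t>0$ there is a certificate $(\mu_t,0,\beta_t)$ with $\beta_t\le\pi(t)$ and $|\mu_t|^2\le C\,tG(t)$, where $C$ is independent of $t$.*

*(ii) Under $(\mathcal H)$, every certificate satisfies $|\mu_p|\le C(1+\beta+|\tau|)$.*

*Proof.* (i) Let $z_t=P_K\Lambda y_t$ and $\ell=t(\Lambda y_t-z_t)$. By the isomorphism $W\simeq Y$ there is a unique $(q,r)\in Y$ with

$$(y_t-z_d,y)_\Omega+(q,Ay)_\Omega+(r,y)_\Gamma+(\ell,\Lambda y)=0\qquad\text{for all }y\in W,$$

and $|(q,r)|\le C(1+|\ell|)$. The first order condition of the penalized problem becomes $(\alpha(u_t-u_d)-r,u-u_t)\ge0$ for $u\in U$. Moreover $\ell$ is normal to $K$ at $z_t$.

So $(y_t,u_t,z_t)$ minimizes $\mathcal L(\cdot,\mu_t)$ over $\mathcal C$ for $\mu_t=(q,r,\ell)$. The minimum is $\bar J-\beta_t$ with $\beta_t=\pi(t)-|\ell|^2/(2t)$. Since $\beta_t\ge0$, we have $|\ell|^2\le2t\pi(t)$.

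(ii) For $(y,u)$ in the set given by $(\mathcal H)$, the choice $x=(y,u,\Lambda y)$ yields $-(\mu_p,e(y,u))\le C(1+\beta+|\tau|)$. The vectors $e(y,u)$ cover a ball centred at $0$. ∎

If a Lagrange multiplier exists, that is, a certificate $(\mu,0,0)$, then testing it with $(y_t,u_t,z_t)$ gives $\pi(t)\le|\mu|^2/(2t)$. In that case $G(t)=O(1/t)$.

### 3.3. Summation over One Loop

Put $w_n=(q_n,r_n,\lambda_n)$ and

$$\|(q,r,\lambda)\|_n^2=\frac{|q|^2}{\rho_1}+\frac{|r|^2}{\rho_2}+\frac{|\lambda|^2}{cm_n}.$$

With all means taken over loop $n$, define

$$D_n=\Big\langle\gamma|a-\langle a\rangle|^2+\tfrac\gamma2|b-\langle b\rangle|^2+\tfrac\gamma2|b+h|^2+\tfrac c2|d|^2\Big\rangle+\big(\gamma-\tfrac{\rho_1}2\big)|\langle a\rangle|^2+\tfrac{\gamma-\rho_2}2|\langle b\rangle|^2 .$$

From now on $\rho_1\le2\gamma$ and $\rho_2\le\gamma$, as in [2]. Then $D_n$ is a nonnegative quadratic form in the residuals.

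**Lemma 3.3.** *For all $\mu\in Y\times L$ and $v\in L^2(\Gamma)$,*

$$\begin{aligned}\langle(\mu-\zeta,g)+\gamma(h,v-u)\rangle_n={}&\tfrac12\big(\|w_n-\mu\|_n^2-\|w_{n+1}-\mu\|_n^2\big)\\&+\tfrac\gamma{2m_n}\big(|u_{n-1}-v|^2-|u_n-v|^2\big)-D_n.\end{aligned}\tag{3.7}$$

*If $(k_n)_{n\ge n_0}$ is nondecreasing, then for $N\ge\max(n_0,1)$*

$$\sum_{n=n_0}^N\big(\langle B\rangle_n+D_n\big)\le C\,N\,G(N).\tag{3.8}$$

*Proof.* For each sweep,

$$\begin{aligned}(\mu_\lambda-\lambda^s,d^s)&=\tfrac1{2c}\big(|\lambda^{s-1}-\mu_\lambda|^2-|\lambda^s-\mu_\lambda|^2\big)-\tfrac c2|d^s|^2,\\ (h^s,v-u^s)&=\tfrac12\big(|u^{s-1}-v|^2-|u^s-v|^2-|h^s|^2\big).\end{aligned}\tag{3.9}$$

For every $q$, Step 3 gives

$$(q-q_n,\langle a\rangle_n)=\tfrac1{2\rho_1}\big(|q_n-q|^2-|q_{n+1}-q|^2\big)+\tfrac{\rho_1}2|\langle a\rangle_n|^2,$$

and likewise for $r$. The remaining terms on the left of (3.7) are $-\gamma\langle|a|^2+|b|^2+(h,b)\rangle_n$. Collecting terms proves (3.7).

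Now average (3.6) over loop $n$, using the certificate of Lemma 3.2 with $t=N$, and apply (3.7) with $v=\bar u$. Since $1/m_n$ is nonincreasing, summation over $n$ gives (3.8). ∎

## 4. Convergence of the Algorithm

We write $\mathrm{err}_n=|y_n-\bar y|_W^2+|u_n-\bar u|_\Gamma^2$. If $\alpha>0$ and $s$ is the last sweep of loop $n$, then (3.2) gives

$$\mathrm{err}_n\le C(B^s+|e^s|^2).$$

### 4.1. Inner Loops of Variable Length

Let $t_n=m_0+\dots+m_n$ be the total number of sweeps. Let $\delta_n=\max(m_0,\dots,m_n)/t_n$ be the share of the longest loop.

**Theorem 4.1.** *Let $L$ be any Hilbert space and $c>0$. Suppose that $\alpha>0$ and*

$$\bar\rho:=\max(\rho_1,\rho_2)\le\Big(\frac{18}\gamma+\frac6\alpha\Big)^{-1}.\tag{4.1}$$

*(i) If $(\mathcal H)$ holds, then $\mathrm{err}_n\to0$ for every sequence $(k_n)$. Moreover,*

$$\mathrm{err}_n\le C\big(\pi(t_n)+\delta_n(1+|\log\delta_n|)\big).\tag{4.2}$$

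*(ii) Without $(\mathcal H)$, $\mathrm{err}_n\to0$ whenever*

$$\sum_{n}\min\Big\{\frac1{n+1},\frac{m_n}{t_n}\Big\}=\infty.\tag{4.3}$$

*This includes all bounded and all nondecreasing sequences $(k_n)$.*

*(iii) If $(k_n)$ is nondecreasing, then $\mathrm{err}_n\le C\,G(n)$ for $n\ge1$, again without $(\mathcal H)$.*

*The constants $C$ do not depend on $(k_n)$.*

The proof uses a Lyapunov function that involves neither a Lagrange multiplier of $(\mathcal P)$ nor weights depending on $k_n$. Throughout this subsection, constants are independent of $(k_n)$. Set

$$E^s=\tfrac c2|d^s|^2+\tfrac\gamma2|h^s|^2.$$

**Proposition 4.1.** *Assume $\alpha>0$ and (4.1). Then $E^s$ is nonincreasing within each loop. There is a nonincreasing sequence $\Psi_n\ge0$, with $\Psi_0$ independent of $(k_n)$, for which the following holds. With $\omega_n=\Psi_n-\Psi_{n+1}$, every sweep $s$ of loop $n$ satisfies*

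$$B^s+|e^s|^2\le C\Psi_n,\qquad m_n\langle E\rangle_n+|e^s|^2\le C\omega_n,\qquad|\Psi_n-B^s|\le C\sqrt{\omega_n}.\tag{4.4}$$

*In addition,*

$$\Psi_{n+1}\le C(\langle B\rangle_n+D_n).\tag{4.5}$$

*Proof.* For $s\ge1$, let $\Delta$ denote the value at sweep $s$ minus the value at sweep $s-1$. Thus $\Delta p=0$ unless $s$ begins a loop.

• *The residual.* Inequality (3.4) with $i=s-1$ gives

$$(\Delta p,\Delta e)+\gamma|\Delta e|^2+\gamma(\Delta h,\Delta b)+c(d^s,\Delta d)+\gamma(h^s,\Delta h)+\alpha|h^s|^2\le0.$$

We have

$$c(d^s,\Delta d)+\gamma(h^s,\Delta h)\ge\Delta E+\tfrac\gamma2|\Delta h|^2,\qquad \tfrac\gamma2|\Delta h|^2+\gamma(\Delta h,\Delta b)\ge-\tfrac\gamma2|\Delta e|^2.$$

Therefore

$$\Delta E+\alpha|h^s|^2\le-(\Delta p,\Delta e)-\frac\gamma2|\Delta e|^2\le\frac{|\Delta p|^2}{2\gamma}.\tag{4.6}$$

In particular $E^s$ is nonincreasing within a loop.

• *Comparison of two sweeps.* Let $\eta^s=u^s-\bar u+b^s$ and

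$$P^s=B^s+\tfrac\gamma2|e^s|^2+\gamma(h^s,\eta^s).$$

Inserting the definition of $\zeta$ in (3.3), we obtain

$$P^s-P^i+\tfrac\gamma2|e^s-e^i|^2+\tfrac\alpha2|u^s-u^i|^2\le(p^i-p^s,e^s)+(\lambda^i-\lambda^s,d^s)+\gamma(h^i,\eta^s-\eta^i).$$

Since $\gamma(h^i,b^s-b^i)\le\gamma|h^i|^2+\frac\gamma4|e^s-e^i|^2$, this yields

$$\begin{aligned}P^s-P^i+\tfrac\gamma4|e^s-e^i|^2\le{}&(p^i-p^s,e^s)+(\lambda^i-\lambda^s,d^s)\\&+\gamma|h^i|^2+\gamma(h^i,u^s-u^i)-\tfrac\alpha2|u^s-u^i|^2.\end{aligned}\tag{4.7}$$

Take $i=s-1$ and use $-(\Delta p,\Delta e)\le|\Delta p|^2/\gamma+\frac\gamma4|\Delta e|^2$. Then

$$\Delta P\le-(\Delta p,e^{s-1})+\frac{|\Delta p|^2}\gamma-c|d^s|^2+\frac{3\gamma}2|h^{s-1}|^2+\frac\gamma2|h^s|^2.$$

Define

$$\Psi^s=P^s+\frac{3\gamma}2|h^s|^2+\frac{3\gamma}\alpha E^s.$$

Adding $3\gamma/\alpha$ times (4.6), we find

$$\Delta\Psi+2E^s\le-(\Delta p,e^{s-1})+\Big(\frac1\gamma+\frac3{2\alpha}\Big)|\Delta p|^2.\tag{4.8}$$

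Young's inequality gives

$$\gamma|(h^s,\eta^s)|\le\tfrac\alpha4|u^s-\bar u|^2+\tfrac\gamma4|e^s|^2+\big(\gamma+\tfrac{\gamma^2}\alpha\big)|h^s|^2.$$

Together with (3.2), this shows that

$$\tfrac12B^s+\tfrac\gamma4|e^s|^2\le\Psi^s\le C(B^s+|e^s|^2+E^s).\tag{4.9}$$

• *Variation of $e^s$ within a loop.* Let $s_n$ be the first sweep of loop $n$ and $l$ its last. Put

$$\Psi_n=\Psi^{s_n}+2E^{s_n},\qquad\Theta_n=\Psi_n-\Psi^l.$$

By (4.8), every sweep $i$ of the loop satisfies

$$\Psi^l\le\Psi^i\le\Psi_n,\qquad 2m_n\langle E\rangle_n\le\Theta_n.\tag{4.10}$$

We apply (4.7) with $s=l$, so that $p^i=p^l$. By (4.10) and the monotonicity of $E$,

$$P^i-P^l\le\Psi^i-\Psi^l+3E^l\le\tfrac52\Theta_n,$$

$$(\lambda^i-\lambda^l,d^l)\le c\sum_{i<s\le l}|d^s||d^l|\le2\sum_{i<s\le l}E^s\le\Theta_n.$$

The last three terms in (4.7) add up to at most $(\gamma+\frac{\gamma^2}{2\alpha})|h^i|^2\le(1+\frac\gamma{2\alpha})\Theta_n$. Hence, whatever the length of the loop,

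$$|e^l-e^i|^2\le\Big(\frac{18}\gamma+\frac2\alpha\Big)\Theta_n.\tag{4.11}$$

• *The outer update.* Write $\bar e=\langle e\rangle_n$. By convexity, (4.11) also holds with $\bar e$ in place of $e^i$. Inequality (4.8) at $s=l+1$ gives

$$\begin{aligned}\Psi_{n+1}&\le\Psi^l-(\rho\bar e,e^l)+\Big(\frac1\gamma+\frac3{2\alpha}\Big)|\rho\bar e|^2\\&\le\Psi_n-\Theta_n+\frac{\bar\rho}2|\bar e-e^l|^2-\Big[\frac12-\bar\rho\Big(\frac1\gamma+\frac3{2\alpha}\Big)\Big](\rho\bar e,\bar e).\end{aligned}\tag{4.12}$$

By (4.1) and (4.11),

$$\omega_n\ge\tfrac12\Theta_n+\tfrac14(\rho\bar e,\bar e).$$

Thus $\Psi_n$ is nonincreasing. The first two estimates in (4.4) now follow from (4.9)–(4.11). They show that $\eta^s$ is bounded. Since $\omega_n\le\Psi_0$,

$$|\Psi_n-B^s|\le\Theta_n+C(|e^s|^2+E^s+|h^s|)\le C\sqrt{\omega_n}.$$

Finally, $\bar\rho\le\gamma/18$ implies $\langle|e|^2+E\rangle_n\le CD_n$. The first line of (4.12) and (4.9) give $\Psi_{n+1}\le C(\Psi^l+D_n)$. By (4.10), $\Psi^l$ is at most the mean of $\Psi^s$ over the loop. The upper bound in (4.9) then gives (4.5). ∎

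*Proof of Theorem 4.1.* By (4.4), $\mathrm{err}_n\le C\Psi_n$. Let $\Psi_\infty=\lim\Psi_n$. Since $\sum\omega_n<\infty$, we have

$$B^s\to\Psi_\infty,\qquad e^s\to0,\qquad\sum_sE^s<\infty,\qquad\sum_n|\langle e\rangle_n|^2<\infty.$$

The Cauchy-Schwarz inequality gives $|\lambda^s|\le C\sqrt{s+1}$, and $|\zeta_p^s|\le C\sqrt{n+1}$ for $s$ in loop $n$. Fix $t>0$. By (3.6) and Lemma 3.2(i),

$$B^s\le\pi(t)+C_t\big((1+|\zeta^s_p|)\,|e^s|+\sqrt{s+1}\,|d^s|+|h^s|\big).\tag{4.13}$$

• *Convergence in (i).* By Lemma 3.2(ii), $\zeta_p^s$ is bounded. Since $\sum|d^s|^2<\infty$, we have $\liminf\sqrt{s+1}\,|d^s|=0$. So (4.13) gives $\Psi_\infty\le\pi(t)$ for every $t$, and $\Psi_\infty=0$.

• *Proof of (ii).* Let $s$ be the last sweep of loop $n$. Then $s+1=t_n$ and $E^s\le\langle E\rangle_n\le C\omega_n/m_n$. Thus (4.13) gives

$$B^s\le\pi(t)+C_t\big(\omega_n\max\{n+1,\ t_n/m_n\}\big)^{1/2}.$$

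By (4.3) and $\sum\omega_n<\infty$, the last term has lower limit zero. Again $\Psi_\infty=0$. For a bounded or nondecreasing sequence $(k_n)$, the ratio $(n+1)m_n/t_n$ is bounded away from zero, so (4.3) holds.

• *Proof of (4.2).* Fix $N$. We may assume $\Psi_N>0$. Take the certificate $(\mu,0,\beta)$ of Lemma 3.2 with $t=t_N$, and put

$$V_n=\tfrac1{2c}|\lambda_n-\mu_\lambda|^2+\tfrac\gamma2|u_{n-1}-\bar u|^2.$$

By Lemma 3.2(ii), $|\mu_p-\zeta_p^s|\le C$ uniformly in $N$ and $s$. Sum (3.6) over loop $n$ and use (3.9) and (4.4):

$$m_n\Psi_n\le m_n\pi(t_N)+V_n-V_{n+1}+Cm_n\sqrt{\omega_n}.$$

For $n\le N$ we have $C\sqrt{\omega_n}\le\frac12\Psi_n+C'\omega_n/\Psi_n$. Also

$$\sum_{n=0}^N\frac{\omega_n}{\Psi_n}\le1+\log\frac{\Psi_0}{\Psi_N},\qquad V_0\le Ct_NG(t_N).$$

Sum over $n\le N$ and divide by $t_N$. Since $\Psi_n\ge\Psi_N$ and $1/t_N\le\delta_N$, we obtain

$$\Psi_N\le C\Big(\pi(t_N)+\delta_N\Big(1+\log\frac{\Psi_0}{\Psi_N}\Big)\Big).$$

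Either $\Psi_N\le\delta_N$, or the logarithm is at most $\log(\Psi_0/\delta_N)$. Both cases give (4.2).

• *Proof of (iii).* By monotonicity, (4.5) and (3.8),

$$N\Psi_N\le\sum_{n<N}\Psi_{n+1}\le CNG(N).\qquad∎$$

### 4.2. Inner Loops of Eventually Constant Length

A nonincreasing sequence $(k_n)$ is eventually constant. The next theorem therefore covers all parameters allowed in [2, Theorem 4.3], including $\alpha=0$ with $U$ bounded. Condition $(\mathcal H)$ is not assumed.

**Theorem 4.2.** *Let $L$ be any Hilbert space, $c>0$, $0<\rho_1\le2\gamma$ and $0<\rho_2\le\gamma$. If $(k_n)$ is eventually constant, then*

$$\varepsilon_n:=|y_n-\bar y|_\Omega^2+\alpha|u_n-\bar u|_\Gamma^2+(2\gamma-\rho_1)|Ay_n-f|_\Omega^2+|y_n-u_n|_\Gamma^2\to0.$$

*If $\rho_1<2\gamma$, then $\varepsilon_n=O(G(n)^{1/2})$. If in addition $\alpha>0$, then $\mathrm{err}_n=O(G(n))$.*

*Proof.* Choose $n_0\ge1$ such that $m_n=m$ for $n\ge n_0-1$, and drop the index of $\|\cdot\|_n$. Constants may now depend on $(k_n)$. Put $\chi=0$ if $\alpha>0$ and $\rho_1<2\gamma$, and $\chi=1$ otherwise. Below, $n\ge n_0$.

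• *Residuals.* Let $s$ be the first sweep of loop $n$. Adding (3.5) for the sweeps $s$ and $s-1$, each tested with the other control, gives

$$\alpha|h^s|^2\le(\rho_2\langle b\rangle_{n-1}+\gamma b^s-\gamma b^{s-1},h^s).$$

Writing $b^s=(b^s+h^s)-h^s$, we deduce

$$\gamma|h^s|\le(\gamma-\rho_2)|\langle b\rangle_{n-1}|+\gamma|b^{s-1}-\langle b\rangle_{n-1}|+\gamma|b^s+h^s|.$$

So $|h^s|^2$ and $|b^s|^2$ are at most $C(D_n+D_{n-1})$. Since $D_n$ controls $b-\langle b\rangle_n$ and $b+h$ throughout the loop,

$$\langle|b|^2+|h|^2\rangle_n\le C(D_n+D_{n-1}).\tag{4.14}$$

• *Consecutive loops.* Put

$$F_n=\|w_{n+1}-w_n\|^2+\tfrac\gamma m|u_n-u_{n-1}|^2,\qquad\sigma_n^2=\langle Q(x-\bar x)\rangle_n+D_n.$$

Identity (3.7) uses only the linear relations between $w,u,\zeta,g$ and $h$. It therefore holds, with $\mu=0$ and $v=0$, for the differences between corresponding sweeps of loops $n+1$ and $n$. Marking these differences by a prime and using (3.4), we get

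$$2\langle Q(x')\rangle+D'\le\tfrac12(F_n-F_{n+1}).$$

Thus $F_n$ is nonincreasing. As $\sigma_n$ is a fixed seminorm of the values of $(x^s-\bar x,g^s,h^s)$ on loop $n$,

$$|\sigma_{n+1}-\sigma_n|^2\le\tfrac12(F_n-F_{n+1}).\tag{4.15}$$

Also $|\langle a\rangle_n|^2\le CF_n\le C$. Together with (4.14), this gives

$$\|w_{n+1}-\langle\zeta\rangle_n\|^2\le C\langle|g|^2+|h|^2\rangle_n\le C(D_n+D_{n-1}+\chi).\tag{4.16}$$

• *Moving certificates.* Fix integers $N\ge4n_0$ and $2\le T\le N/2$. Constants below are independent of $N$ and $T$. Set

$$\theta_n=\frac1{N+T+1-n},\qquad\kappa_n=\theta_n\theta_{n+1}=\theta_{n+1}-\theta_n.$$

Then $(1-\theta_n)\theta_{n+1}=\theta_n$ and $\theta_{N+1}=1/T$. Sums without limits run over $n_0\le n\le N$.

Let $(\mu_{n_0},\tau_{n_0},\beta_{n_0})$ be the certificate of Lemma 3.2 for $t=N$, so that $\tau_{n_0}=0$. Define further certificates by

$$(\mu_{n+1},\tau_{n+1},\beta_{n+1})=(1-\theta_n)(\mu_n,\tau_n,\beta_n)+\theta_n\langle(\zeta,h,B)\rangle_n.$$

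Since $\theta_{n+1}\beta_{n+1}=\theta_n\beta_n+\kappa_n\langle B\rangle_n$, we have

$$\sum\kappa_n\langle B\rangle_n\le\beta_{N+1}/T.\tag{4.17}$$

Put $v_n=u_n-\bar u$ and $S_n=\langle|u-\bar u|^2\rangle_n$, so that $|v_n|^2\le mS_n$. Define

$$\Phi_n=\beta_n+\tfrac{\theta_n}2\big(\|w_n-\mu_n\|^2+\tfrac\gamma m|v_{n-1}|^2\big).$$

Then $\Phi_{n_0}\le CG(N)$. By convexity,

$$\theta_{n+1}\|w_{n+1}-\mu_{n+1}\|^2\le\theta_n\|w_{n+1}-\mu_n\|^2+\kappa_n\|w_{n+1}-\langle\zeta\rangle_n\|^2.$$

We estimate $\beta_{n+1}-\beta_n=\theta_n(\langle B\rangle_n-\beta_n)$ by (3.6) and (3.7), and obtain

$$\Phi_{n+1}-\Phi_n+\theta_nD_n\le\tfrac{\kappa_n}2\big(\|w_{n+1}-\langle\zeta\rangle_n\|^2+\gamma S_n\big)+\gamma\theta_n|\tau_n|S_n^{1/2}.\tag{4.18}$$

The last term is at most $\frac\gamma2(|\tau_n|^2+\kappa_nS_n)$.

To estimate $\tau_n$, let $\xi_n=\theta_{n-1}v_{n-1}-m\tau_n$. From $m\langle h\rangle_n=v_n-v_{n-1}$ we get

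$$\xi_{n+1}=(1-\theta_n)\xi_n+\theta_n\,(2\theta_{n-1}v_{n-1}).$$

Convexity and $\theta_{n+1}\ge\theta_n$ give

$$\frac{|\xi_{n+1}|^2}{\theta_{n+1}}\le\frac{|\xi_n|^2}{\theta_n}-|\xi_n|^2+4\theta_{n-1}^2|v_{n-1}|^2.$$

Summing, and using $|\xi_{n_0}|^2/\theta_{n_0}\le C/N$, we find

$$\sum|\tau_n|^2\le\frac CN+C\sum\kappa_nS_n.$$

Now sum (4.18). We use (4.16), together with $\kappa_n\le\theta_n/T$, $\theta_{n+1}\le2\theta_n$ and $\sum\kappa_n\le1/T$. This gives

$$\beta_{N+1}+\sum\theta_nD_n\le C\Big(G(N)+\frac\chi T+\frac1T\sum\theta_nD_n+\sum\kappa_nS_n\Big).$$

If $\alpha>0$, then $\sum\kappa_nS_n\le2\beta_{N+1}/(\alpha T)$ by (3.2) and (4.17). If $\alpha=0$, this sum is at most $C/T$ because $U$ is bounded. Hence there is $T_0\ge2$, independent of $N$, such that the left side is at most $C(G(N)+\chi/T)$ for $T\ge T_0$.

For $N-T<n\le N$ we have $\theta_n\ge1/(2T)$. Using (4.17) once more, we arrive at

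$$\frac1T\sum_{N-T<n\le N}\big(\langle B\rangle_n+D_n\big)\le C\Big(G(N)+\frac\chi T\Big),\qquad T_0\le T\le N/2.\tag{4.19}$$

• *The last iterate.* If $\chi=0$, take $T=T_0$. Then (4.14) and (4.19) give $\mathrm{err}_N\le CG(N)$ for large $N$.

In general, (4.15) gives

$$\sigma_{n'}^2\le2\sigma_n^2+T(F_{N-T}-F_N)\qquad\text{for }n,n'\in(N-T,N].$$

Averaging over $n$ and using (3.2), (4.14) and (4.19), we obtain

$$\varepsilon_N\le C(\sigma_N^2+\sigma_{N-1}^2)\le C\Big(G(N)+\frac1T+T(F_{N-T}-F_N)\Big).$$

The sequence $F_n$ converges. Letting first $N\to\infty$ and then $T\to\infty$ proves $\varepsilon_N\to0$.

If $\rho_1<2\gamma$, then $F_n\le C(D_n+D_{n-1})$ by (4.14). The monotonicity of $F_n$ and (3.8) yield $F_{N-T}\le CG(N)$. We conclude by choosing $T=T_0+\lceil G(N)^{-1/2}\rceil$, which is at most $N/2$ for large $N$. ∎

## 5. Examples

### 5.1. Pointwise State Constraints

Let $\Omega_0$ be a Lipschitz domain with $\bar\Omega_0\subset\Omega$. Take $L=L^2(\Omega_0)$, $\Lambda y=y|_{\Omega_0}$ and $K=\{z\in L:z\le\psi\}$, where $\psi$ is Lipschitz. The multiplier of such a constraint is in general only a measure, see [9].

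**Corollary 5.1.** *Assume $\alpha>0$, (4.1) and $f\in L^\infty(\Omega)$. Suppose that some feasible pair $(y^\circ,u^\circ)$ satisfies $y^\circ\le\psi-\epsilon$ on $\bar\Omega_0$, with $\epsilon>0$. Then $\mathrm{err}_n\to0$ for every sequence $(k_n)$, and*

$$\mathrm{err}_n\le C\big(t_n^{-1/(\nu+1)}+\delta_n(1+|\log\delta_n|)\big).$$

*In particular $\mathrm{err}_n=O(n^{-1/(\nu+1)})$ for every bounded sequence $(k_n)$.*

*Proof.* By interior $H^2$-regularity and $\nu\le3$, restriction maps $W$ continuously into $\mathcal C(\bar\Omega_0)$. So the pairs $(y^\circ+y,u^\circ)$ with $|y|_W$ small verify $(\mathcal H)$.

It remains to bound $\pi$, which we do by an interpolation argument of the kind used in [5]. By interior $W^{2,p}$-estimates, the functions $y_t$ are uniformly bounded and uniformly Lipschitz on $\bar\Omega_0$. With $M=\max_{\bar\Omega_0}(y_t-\psi)^+$ we therefore have

$$\operatorname{dist}^2(\Lambda y_t,K)\ge M^{\nu+2}/C.$$

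The convex combination of $(y_t,u_t)$ and $(y^\circ,u^\circ)$ with weight $M/(M+\epsilon)$ on the latter is feasible. Hence $\bar J\le J(y_t,u_t)+CM$, and

$$\pi(t)\le CM-tM^{\nu+2}/C\le C't^{-1/(\nu+1)}.$$

Theorem 4.1(i) now applies. ∎

### 5.2. Divergence in One Dimension

Condition (4.1) holds when $\bar\rho\le\min(\gamma/36,\alpha/12)$. We show that a bound of order $\alpha$ is needed, however small the ratio $\bar\rho/\gamma$ may be.

**Theorem 5.1.** *There is an absolute constant $C_0$ with the following property. Let $0<\varrho\le1$ and $0<\epsilon\le\varrho/C_0$. Then there exist a problem $(\mathcal P)$ with $L=\mathbb R$ satisfying $(\mathcal H)$, parameters with*

$$\rho_1=\rho_2=\varrho\gamma,\qquad\alpha=\epsilon\gamma,$$

*a periodic sequence $(k_n)$ and initial data for which $(u_n)$ is unbounded.*

*Proof.* Take $\Omega=(0,1)$, so that $L^2(\Gamma)=\mathbb R^2$. Let $Ay=-y''+y$, and let $f$, $z_d$ and $u_d$ vanish. For an angle $\phi\in(0,\pi/2)$, put

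$$U=\mathbb R\times\{0\},\qquad\Lambda y=y(1)\cos\phi-y(0)\sin\phi,\qquad K=\{0\}.$$

The lines $U$ and $U_\phi=\mathbb R(\cos\phi,\sin\phi)$ span $\mathbb R^2$, so $(\mathcal H)$ holds. The solution is $(0,0)$.

• *A limiting iteration.* Divide $q$, $r$ and $\lambda$ by $\gamma$, keeping their names. A sweep then determines $(y,\lambda^+,u^+)$ from

$$\gamma^{-1}(y,\tilde y)_\Omega+(q+Ay,A\tilde y)_\Omega+(r+y-u,\tilde y)_\Gamma+\lambda^+\Lambda\tilde y=0\quad\text{for all }\tilde y\in W,$$

$$\Lambda y=\frac\gamma c(\lambda^+-\lambda),\qquad u^+=\frac{P_U(r+y|_\Gamma)}{1+\epsilon}.$$

Step 3 adds $\varrho\langle e\rangle$ to $(q,r)$.

We first replace the coefficients $1/\gamma$ and $\gamma/c$ by zero. The system remains uniquely solvable for arbitrary right-hand sides. Its solution satisfies $Ay=-q$ and $y|_\Gamma=P_{U_\phi}(u-r)$, and the old value of $\lambda$ plays no role.

Write $u=(v,0)$, $r=(r',r'')$, $w=r''\cot\phi-r'$ and $\eta=\sin^2\phi$. Then

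$$r'+y(0)=(1-\eta)v-\eta w,\qquad y(1)\cot\phi=y(0).$$

So a sweep and an outer update act, respectively, by

$$v^+=\frac{(1-\eta)v-\eta w}{1+\epsilon},\qquad w^+=w+\varrho\langle v^+\rangle.\tag{5.1}$$

The other outer updates are $q^+=(1-\varrho)q$ and $(r')^+=(1-\varrho)r'+\varrho\epsilon\langle v^+\rangle$.

Thus the operator describing finitely many consecutive loops is block triangular. Outside the closed unit disc, its spectrum is that of its $2\times2$ block in $(v,w)$, with the same multiplicities.

• *An unstable period.* Let $\delta\in(0,1)$, choose $\phi$ so that $\eta=\delta\varrho$, and suppose $\epsilon\le\delta^2\varrho$. All constants in the $O$-terms below are absolute.

By (5.1), a loop with one sweep has the matrix

$$S=\begin{pmatrix}1&0\\\varrho&1\end{pmatrix}+O(\delta\varrho).$$

Let $i=\lceil4/\varrho\rceil$. Both matrices in this formula have norm at most $1+O(\varrho)$, and $4\le i\varrho\le5$. Therefore

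$$S^i=\begin{pmatrix}1&0\\i\varrho&1\end{pmatrix}+O(\delta).$$

Within a loop, $v$ tends geometrically to $-\kappa w$, where $\kappa=\eta/(\eta+\epsilon)=1+O(\delta)$. So the matrix $S_m$ of a loop with $m$ sweeps converges, as $m\to\infty$, to

$$S_\infty=\begin{pmatrix}0&-\kappa\\0&1-\varrho\kappa\end{pmatrix}.$$

The product $S_\infty S^i$ has rank at most one, and its trace is

$$1-\varrho-i\varrho+O(\delta)\le-3+O(\delta).$$

Fix an absolute $\delta$ for which this trace is less than $-2$, and set $C_0=\delta^{-2}$. The trace is then a simple eigenvalue, with eigenvector $(-\kappa,1-\varrho\kappa)$. For a sufficiently large fixed $m$, the matrix $S_mS^i$ has a simple eigenvalue below $-1$ whose eigenvector has $v\ne0$.

• *Return to the algorithm.* Let $(k_n)$ repeat the pattern consisting of $i$ zeros followed by $m-1$. One period defines a bounded linear operator on $Y\times\mathbb R\times U$, acting on $(p,\lambda,u)$. It depends continuously in norm on $(1/\gamma,\gamma/c)$ near $(0,0)$.

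An isolated simple eigenvalue and its spectral projection vary continuously under such perturbations [10, Chapter IV, §3]. The eigenvalue stays real because the operator is real. Hence, for $\gamma$ and $c/\gamma$ large, there is still an eigenvalue below $-1$ with an eigenvector whose component $u$ is nonzero. Starting from this eigenvector, $|u_n|$ grows geometrically along the ends of the periods. ∎

## 6. Conclusion

Finite dimensionality and the qualification condition are not needed for the convergence of $\mathcal A^{GS}$ with the parameters of [2]. The monotonicity of $(k_n)$ cannot simply be dropped. For $\alpha>0$ it can be replaced by the step bound (4.1), together with either $(\mathcal H)$ or (4.3), and the dependence of this bound on $\alpha$ is optimal up to an absolute factor. We do not claim that the constants in (4.1) are best possible. We also do not know whether (4.3) can be omitted when $(\mathcal H)$ fails.
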